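\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bbm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ind}{\mathbbm{1}}
\allowdisplaybreaks
\begin{document}

\title{Minimax Link Rate Selection in Block-Fading Channels with Ordered States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice among $R$ transmission rates from ACK/NACK feedback when neither the channel state nor the table of success probabilities is known. Over $T$ slots with $M$ channel changes, a strategy that clears its history at every change has worst-case regret of order at least $\min\{\sqrt{RMT},M^{1/3}T^{2/3}\}$. We show that this cost is avoidable when a better channel state is better at every rate. For such totally ordered states, we give a parameter-free algorithm with regret $\tO(\sqrt{MT}+T^{3/4})$, for any number of rates and states. The first term is necessary even for two rates and a known table. More generally, the cost of tracking is governed by the width of the state set, which is the largest number of pairwise incomparable states. For equally spaced rates, we determine the minimax regret up to logarithmic factors jointly in $T$, $M$, $R$, the number of states and the width. No separation between states, unimodality or minimum coherence time is assumed, and the same algorithm handles continuously drifting channels.
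\end{abstract}

\section{Introduction}

A transmitter that receives only ACK/NACKs faces two unknowns. The first is the current channel state, which changes after every coherence block. The second is the table giving the success probability of each rate in each state, which does not change at all. Ideally, the transmitter would pay for the table once and afterwards pay only for following the state. However, states are never observed, and one state need never occur twice. It is therefore unclear whether anything learned in one block can be used in the next.

Bandit algorithms for link rate selection have exploited unimodality of the throughput \cite{combes} and monotonicity of the success probability in the rate \cite{gupta}. For block fading, Tang \emph{et al.} \cite{tang} proposed CD-TS, which restarts Thompson Sampling whenever a change is detected. Their analysis requires a long coherence time, and requires every change to move every success probability by a known amount $\delta_{\min}$. The tuning also uses $M$ and $T$, and they ask whether this can be avoided. The algorithm carries no information across a detected change.

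For general non-stationary bandits, regret $\tO(\sqrt{RMT})$ is optimal and is attainable without knowing $M$ \cite{auer,wei,suk}. The corresponding rate is $(RV)^{1/3}T^{2/3}$ under a variation budget $V$ \cite{besbes}, and $M^{1/3}T^{2/3}$ for a Lipschitz continuum of arms \cite{nguyen}. Seznec \emph{et al.} \cite{seznec} treat mean rewards that only decrease with time. In all these bounds, the size of the action set multiplies the amount of non-stationarity.

Several approaches do reuse information. Latent-state methods \cite{saxena,hong} start from a calibrated table or a prior on it. Recurrence is exploited for experts and sparse bandits in \cite{bousquet,zheng}, and for mean estimation in \cite{gafni}. Closest to our problem, Azizi \emph{et al.} \cite{azizi} learn a small set of arms that contains the optimal ones. Their tracking cost grows polynomially with the size of this set, so there is no gain when every rate is optimal at some signal-to-noise ratio (SNR).

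We use a different property of wireless channels: raising the SNR helps every rate. For instance, the three states simulated in \cite{tang} are ordered coordinatewise. Let $W$ be the largest number of pairwise incomparable states. We prove that the minimax regret is, up to logarithmic factors, the sum of a tracking cost
\[
\min\Big\{\sqrt{\min(W,R)\,MT},\ M^{1/3}T^{2/3}\Big\}
\]
and an explicit learning cost that never exceeds $W^{1/4}T^{3/4}$. For ordered states, many rates and coherence time $L$, the optimal loss per slot is thus about $L^{-1/2}$, whereas clearing the history costs $L^{-1/3}$. For drifting ordered channels, $(RV)^{1/3}T^{2/3}$ improves to $(R+V)^{1/3}T^{2/3}$.

Our algorithm attaches its memory to throughput levels, so it never has to identify a state. It borrows randomized probing at several scales from \cite{auer,wei}, and weight doubling from algorithms for linear programs and hitting sets \cite{clarkson,bg}. Hitting sets of good arms also appear in \cite{azizi}. Rounding rates downward and perturbing a flat throughput curve come from posted pricing \cite{kl}. One of our lower bounds uses a staircase of instances, as in \cite{seznec}.

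Section II gives the model. Section III presents the algorithm and its regret bound. Section IV proves that the bound is optimal and quantifies the cost of clearing history. Section V gives consequences for coherence time and drift, and Section VI concludes.

\section{Problem Formulation}

We use the model of \cite{tang} without its coherence and separation assumptions. There are $T\ge3$ slots and known normalized rates $0<r_1<\dots<r_R\le1$. A channel state $q$ is identified with its vector of success probabilities $1\ge\theta_{q,1}\ge\dots\ge\theta_{q,R}\ge0$. The states $h(1),\dots,h(T)$ are unknown, arbitrary and fixed in advance. Random fading that does not react to the transmitter is covered by conditioning on it.

In slot $t$ the transmitter picks an index $i(t)$, possibly at random. It observes $X(t)$, which given the past is Bernoulli with mean $\theta_{h(t),i(t)}$, and it earns $Y(t)=r_{i(t)}X(t)$. Write $\mu_{q,i}=r_i\theta_{q,i}$ and $\mu_q^*=\max_i\mu_{q,i}$.

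We write $q\preceq q'$ if $\theta_{q,i}\le\theta_{q',i}$ for all $i$. Let $\mathcal Q$ be the set of states that occur. Its \emph{width} is the largest size of a subset of pairwise incomparable states. We assume that the width is at most $W$ and that $|\mathcal Q|\le Q$, where $Q=\infty$ is allowed. A channel whose success probabilities increase with one scalar SNR has $W=1$. If it also switches among $n$ interference profiles, we can take $W=n$.

Let $M$ be the number of slots with $h(t)\ne h(t-1)$, and let $V=\sum_{t\ge2}\max_i|\mu_{h(t),i}-\mu_{h(t-1),i}|$. To treat both measures together, let $S(\epsilon)$ be the least number of intervals partitioning $\{1,\dots,T\}$ such that $\max_i|\mu_{h(t),i}-\mu_{h(t'),i}|\le\epsilon$ whenever $t,t'$ lie in one interval. Cutting at the change points, or cutting greedily, gives
\begin{equation}\label{eq:S}
S(\epsilon)\le1+\min\{M,V/\epsilon\}.
\end{equation}

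\emph{Problem:} given the rates, $W$ and $Q$, minimize the worst case of the regret
\[
\mathcal R_T=\E\sum_{t=1}^T\big(\mu^*_{h(t)}-\mu_{h(t),i(t)}\big).
\]
Throughout, $\tO$ and $\tilde\Theta$ hide factors $C\log^cT$ with absolute constants $C,c$.

\section{Change Detection with Level Search (CD-LS)}

Suppose that $W=1$ and fix a throughput level $v$. Among the states with $\mu_q^*\ge v$, take the lowest one. Its best rate delivers at least $v$ in \emph{every} state in which $v$ is attainable. This fact about the level $v$ stays true when the channel changes. CD-LS learns such rates for all levels, and follows the channel by bisection over the levels.

Put $\lambda=\lceil200\ln T\rceil$ and $J=\lceil\log_2T\rceil$. The algorithm has layers $j=1,\dots,J$, and layer $j$ may transmit only in slots $t\equiv j\pmod J$. It keeps a recommended rate index $a_j$ and a throughput estimate $b_j$, initially $(a_j,b_j)=(1,0)$. A dummy layer $0$ keeps $(a_0,b_0)=(1,0)$ forever. Let
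\[
\epsilon_j=2^{-j},\qquad \eta_j=\epsilon_j/\lambda,\qquad n_j=\lambda/\eta_j^2=\lambda^34^j.
\]
From every cell $((s-1)\eta_j,s\eta_j]$, $s\in\mathbb N$, that contains a rate, keep the smallest rate. Let $\mathcal K_j$ be the set of kept indices, so that $K_j=|\mathcal K_j|\le\min\{R,1/\eta_j\}$. Lowering a rate cannot lower its success probability. Hence
\begin{equation}\label{eq:round}
\max_{i\in\mathcal K_j}\mu_{q,i}\ge\mu_q^*-\eta_j\quad\text{for every state }q.
\end{equation}
The remaining parameters are
\begin{equation}\label{eq:par}
W_j=\min\{W,K_j\},\quad m_j=\lambda^4W_j,\quad N_j=12Jm_jn_j,\quad F_j=K_j\min\{Q/W_j,2^j\}.
\end{equation}
The cells are nested, so $K_j$ and $K_j/W_j$ are nondecreasing in $j$. Thus $1\le F_1\le\dots\le F_J$.

\subsection{Level Search for Link Rate Selection}

We describe three nested routines of layer $j$.

\emph{Trial $(i,v,k)$.} Reserve the next $n_k$ slots of the layer and transmit at rate $i$ in them. As soon as the accumulated deficit $\sum(v-Y(t))$ exceeds $3n_k\epsilon_k$, set $\hat\mu=-\infty$ and leave the remaining reserved slots unused. If this never happens, let $\hat\mu$ be the average of the $n_k$ rewards. The trial \emph{passes} if $\hat\mu\ge v-2\epsilon_k$. The next trial starts only after all reserved slots have elapsed.

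\emph{Query $(k,v)$.} For each $k\le j$ and each multiple $v$ of $\epsilon_k$, layer $j$ has its own distribution $p_{k,v}$ on $\mathcal K_j$. It is uniform when first used and is not cleared when a change is detected. A query runs $m_j$ trials $(i,v,k)$. A fair coin decides the type of each trial.
\begin{itemize}
\item A \emph{recall} trial draws $i$ from $p_{k,v}$.
\item An \emph{exploration} trial draws $i$ uniformly from $\mathcal K_j$. Afterwards it \emph{marks} $i$ with probability $\lambda^{-4}g(\hat\mu)$, where
\begin{equation}\label{eq:g}
g(x)=\ind(x\ge v-\epsilon_k)\min\{1,e^{(x-v)/\eta_k}\}.
\end{equation}
\end{itemize}
If some recall trial passes, the query is \emph{positive} and returns the rate of the first such trial. Otherwise it is \emph{negative}. Only a negative query updates the distribution. With $\mathcal M$ the set of marked rates, the update is
\begin{equation}\label{eq:update}
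p_{k,v}(i)\leftarrow p_{k,v}(i)\,\frac{1+\ind(i\in\mathcal M)}{1+p_{k,v}(\mathcal M)}.
\end{equation}
States whose best throughput is slightly below $v$ may cause arbitrarily many updates. The exponential shape of \eqref{eq:g} will ensure that these updates do no harm.

\emph{Search.} Set $v_0=1$. In stage $k=1,\dots,j$, run queries $(k,v)$ at the eight levels
\[
v=v_{k-1}+\epsilon_k,\ v_{k-1},\ \dots,\ v_{k-1}-6\epsilon_k
\]
in this order until one is positive, and call its level $v_k$. If all eight are negative, the search ends without output. After stage $j$, it outputs $(a,b)$, where $b=v_j$ and $a$ is the rate returned last.

\subsection{Change-Point Detection}

A \emph{probe} of layer $j$ starts with a search, and ends if there is no output. If the output satisfies $|b-b_j|>4\epsilon_j$, the probe raises an \emph{alarm}. Otherwise it runs the trial $(a_j,b_j-2\epsilon_j,j)$ and raises an alarm unless this trial passes.

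A probe reserves at most $8m_j\sum_{k\le j}n_k+n_j\le12m_jn_j$ slots of its layer. It therefore fits into a \emph{block} of $N_j$ consecutive slots.

A long probe could waste throughput if the channel improved while it ran. The coarser layers guard against this. At the start of every slot $t$ reserved for a trial $(i,v,k)$, whether used or not, layer $j$ checks that
\begin{equation}\label{eq:guard}
u_j(t):=\max_{0\le l<j}\big(b_l(t)-6\epsilon_l\big)\le v+8\epsilon_k.
\end{equation}
If \eqref{eq:guard} fails, the probe is \emph{abandoned} at once. The current query then makes no update, and no alarm is raised.

\subsection{Algorithm Design}

Layer $j$ divides time into blocks of $N_j$ slots and groups consecutive blocks into \emph{frames}. It probes one random block per frame, and the frames shorten as alarms accumulate.

A slot in which no trial transmits is \emph{free}. In free slots, a \emph{selector} chooses among the $J$ recommendations. The selector is the non-stationary bandit algorithm META of \cite{suk}, with $J$ arms and horizon $T$. Its observations are not passed to the layers. Algorithm~\ref{alg} summarizes the procedure.

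\begin{algorithm}
\caption{CD-LS}\label{alg}
\begin{algorithmic}
\STATE \textbf{Each layer $j=1,\dots,J$, in parallel:} set $(a_j,b_j)\leftarrow(1,0)$ and $z\leftarrow0$.
\FOR{frames $f=1,2,\dots$}
\STATE Let the frame consist of the next $\ell_f=\big\lceil\sqrt{T/(N_j(F_j+z))}\,\big\rceil$ blocks.
\STATE Pick one of them uniformly. If it ends by slot $T$, run a probe in it.
\IF{the probe raises an alarm, with search output $(a,b)$}
\STATE At the end of the frame, set $(a_j,b_j)\leftarrow(a,b)$ and $z\leftarrow z+1$.
\ENDIF
\ENDFOR
\STATE \textbf{In each free slot $t$:} the selector picks $j$, rate $a_j$ is used, and the selector receives $Y(t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Call layer $l$ \emph{valid} in slot $t$ if
\begin{equation}\label{eq:valid}
b_l(t)-6\epsilon_l\le\mu_{h(t),a_l(t)}\le\mu^*_{h(t)}\le b_l(t)+6\epsilon_l.
\end{equation}
Layer $0$ is always valid. Let $d(t)$ be the largest $d\le J$ such that layers $0,\dots,d$ are all valid in slot $t$. Let $D_j$ be the number of slots with $d(t)=j-1$. Let $P_j$ and $Z_j$ be the numbers of probes and alarms of layer $j$, and put $S_j=S(\eta_j)$. The following lemma is proved in Appendix~\ref{app:layer}.

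\begin{lemma}\label{lem:layer}
For every layer $j\ge1$,
\[
\E Z_j\le4S_j+4\lambda^3F_j,\qquad
\E[D_j+N_jP_j]=\tO\Big(\sqrt{TN_j(S_j+F_j)}\Big).
\]
\end{lemma}

Define the effective numbers of rates and states at precision $\epsilon$ by
\[
R_\epsilon=\min\{R,1/\epsilon\},\qquad Q_\epsilon=\min\{Q,W/\epsilon\}.
\]
Summing over the layers gives the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every set of rates, every channel with at most $Q$ states and width at most $W$, and every $\epsilon\in(0,1]$, CD-LS satisfies
\begin{equation}\label{eq:main}
\mathcal R_T=\tO\Big(\epsilon T+\sqrt{T\min\{W,R_\epsilon\}S(\epsilon)}+\sqrt{TR_\epsilon Q_\epsilon}\Big).
\end{equation}
\end{theorem}

The algorithm does not use $\epsilon$, $M$ or $V$. Running it with horizons $4,8,16,\dots$ removes the need to know $T$, at the cost of one more logarithmic factor. With $W=1$ and $Q=\infty$ it then has no parameters, and \eqref{eq:S} and \eqref{eq:main} give
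\begin{equation}\label{eq:ordered}
\mathcal R_T=\tO\Big(\sqrt{MT}+\min\{R^{1/3}T^{2/3},T^{3/4}\}\Big).
\end{equation}

\section{Minimax Regret and the Cost of Clearing History}

In this section and the next, $R\ge2$ and $r_i=i/R$. A channel with $M$ changes visits at most $M+1$ states, and its width is at most its number of states. It therefore suffices to consider $W\le Q\le M+1$. Define the tracking and learning costs
\begin{align*}
\Lambda_{\rm tr}&=\min\Big\{\sqrt{\min(W,R)MT},\ M^{1/3}T^{2/3}\Big\},\\
\Lambda_{\rm le}&=\min\Big\{\sqrt{QRT},\ Q^{1/3}T^{2/3},\ (WR)^{1/3}T^{2/3},\ W^{1/4}T^{3/4}\Big\}.
\end{align*}

\begin{theorem}\label{thm:minimax}
Let $1\le W\le Q$ and $2\le Q\le M+1\le T$. Over all channels with at most $M$ changes, at most $Q$ states and width at most $W$,
\[
2^{-11}(\Lambda_{\rm tr}+\Lambda_{\rm le})\le\inf_{\text{strategies}}\ \sup_{\text{channels}}\mathcal R_T\le\tO(\Lambda_{\rm tr}+\Lambda_{\rm le}).
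\]
CD-LS attains the upper bound without knowing $M$. The lower bound $2^{-10}\Lambda_{\rm tr}$ holds even if the table of success probabilities and the change points are known.
\end{theorem}

In particular, \eqref{eq:ordered} is optimal up to logarithmic factors for totally ordered channels whenever $T^{1/3}\le M<T$. Once $M\ge\sqrt T$, an unknown ordered table of any size costs only logarithmic factors more than the worst known table with two rates and two states.

Memory across changes is necessary for this. Call a strategy \emph{restarting} if it is told the change points and never uses outcomes observed before the latest one. This is the scheme of \cite{tang} with a perfect detector and an arbitrary bandit algorithm.

\begin{theorem}\label{thm:restart}
Let $1\le M<T$. Every restarting strategy has
\[
\mathcal R_T\ge2^{-10}\min\{\sqrt{RMT},M^{1/3}T^{2/3}\}
\]
on some totally ordered channel with at most two states and at most $M$ changes, spaced $\lfloor T/M\rfloor$ slots apart.
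\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Consequences for Fading Channels}

The first corollary gives the throughput lost per slot as a function of the coherence time. The number of states is unrestricted. Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:L}
Let $L\ge2$ be a known integer, let $T\ge L^2$, and put
\[
\bar\epsilon=\min\Big\{\sqrt{\min(W,R)/L},\ L^{-1/3}\Big\}.
\]
Over channels of width at most $W$ whose change points are at least $L$ slots apart, the minimax value of $\mathcal R_T/T$ lies between $2^{-10}\bar\epsilon$ and $C\bar\epsilon\log^cL$, for absolute constants $C,c$.
\end{corollary}

The second corollary allows the state to change in every slot and never to repeat.

\begin{corollary}\label{cor:V}
Over totally ordered channels with variation at most $V\in[1,T]$, the minimax regret is
\[
\tilde\Theta\Big(V^{1/3}T^{2/3}+\min\{R^{1/3}T^{2/3},T^{3/4}\}\Big).
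\]
CD-LS with $W=1$ and $Q=\infty$ attains it without knowing $V$.
\end{corollary}

The proof of Theorem~\ref{thm:main} uses monotonicity in the rate only through \eqref{eq:round}. Taking $\mathcal K_j=\{1,\dots,R\}$ therefore proves \eqref{eq:main}, with $R$ in place of $R_\epsilon$, for any bandit with $R\le T$ arms and independent rewards in $[0,1]$. The states are then the mean vectors, ordered coordinatewise. If they form a chain, the regret is $\tO((R+V)^{1/3}T^{2/3})$.

\section{Conclusions}

We determined the minimax regret of link rate selection in block fading with an unknown table, up to logarithmic factors. It is the sum of a tracking cost governed by the width of the state set and a learning cost that is paid once. For totally ordered states, the tracking cost depends on neither the number of rates nor the number of states.

The constants and logarithmic factors in CD-LS are large, and we make no claim about its performance at practical horizons. The algorithm needs an upper bound on the width, and it benefits from a small number of states only when given a bound on that number. Adapting to both remains open.

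\appendices

\section{Proof of Lemma \ref{lem:layer}}\label{app:layer}

Draw in advance independent outcomes for all slots and rates, to be used by the layers. Draw an independent copy for the selector. This does not change the law of the run, because it is decided before each slot who transmits. The run of layer $j$ is a function of its own coins, the outcomes in its own slots, and the runs of the coarser layers $1,\dots,j-1$. We may therefore condition on the \emph{entire} runs of the coarser layers without affecting the coins and outcomes of layer $j$.

Fix $j$ and put $U=T/N_j$. If $U<1$, then $P_j=Z_j=0$ and $D_j\le T\le\sqrt{TN_j}$. So assume $N_j\le T$. Then $K_j\le T$, and a probe has at most $T$ trials.

Fix a partition into $S_j$ intervals as in the definition of $S(\eta_j)$, and call them \emph{pieces}. The \emph{reference state} of a piece is the state in its first slot. A block is \emph{clean} if it lies inside one piece.

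Call a trial $(i,v,k)$ \emph{accurate} if all partial sums of the centered rewards of rate $i$ over its $n_k$ reserved slots have absolute value at most $n_k\eta_k$. By Hoeffding's maximal inequality, a trial is inaccurate with conditional probability at most
\[
2e^{-2\lambda}\le\delta:=e^{-\lambda}\le T^{-200}.
\]
Consider an accurate trial that is not abandoned, in a piece with reference state $q$. Since $\eta_j\le\eta_k$,
\begin{equation}\label{eq:acc}
\hat\mu\le\mu_{q,i}+2\eta_k,\qquad\text{and}\qquad
\mu_{q,i}\ge v-2\epsilon_k\ \Rightarrow\ \hat\mu\ge\mu_{q,i}-2\eta_k.
\end{equation}
For the implication, note that the deficit never exceeds $n_k(2\epsilon_k+2\eta_k)$, so the trial does not stop early. It follows that
\begin{equation}\label{eq:pass}
\mu_{q,i}\ge v-\tfrac32\epsilon_k\ \Rightarrow\ \text{the trial passes}\ \Rightarrow\ \mu_{q,i}\ge v-3\epsilon_k.
\end{equation}

A query $(k,v)$ is \emph{regular} if its block is clean and the reference state satisfies $\mu_q^*<v+\epsilon_k$. A \emph{miss} is a regular query that is completed and negative although $\mu_q^*\ge v$. A \emph{fault} is a miss or an inaccurate trial. We need two lemmas, proved in Appendices~\ref{app:search} and~\ref{app:fault}.

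\begin{lemma}\label{lem:search}
Consider a probe in a clean block with reference state $q$. Every query that starts before any fault has occurred in this probe is regular. If there is no fault and the search is not abandoned, it outputs a pair $(a,b)$ with
\begin{equation}\label{eq:exact}
b-3\epsilon_j\le\mu_{q,a}\le\mu_q^*<b+\epsilon_j.
\end{equation}
\end{lemma}

Let $\mathcal F_f$ be generated by the runs of the coarser layers and the history of layer $j$ before frame $f$. Let $\alpha_f$, $\phi_f$ and $\chi_f$ indicate that frame $f$ has a probe which, respectively, raises an alarm, contains a fault, or lies in a block that is not clean. For frames starting after slot $T$, set these indicators and $\ell_f$ to zero.

\begin{lemma}\label{lem:fault}
Let $T\ge c_1\ge\dots\ge c_T\ge0$, where $c_1$ is deterministic and $c_f$ is $\mathcal F_f$-measurable. Then
\[
\E\sum_fc_f\phi_f\le2c_1\lambda^3F_j+\E\sum_fc_f\chi_f+1.
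\]
\end{lemma}

\emph{Alarms.} Suppose that two consecutive alarms come from faultless probes whose blocks lie in the same piece. At the second probe, both the stored pair $(a_j,b_j)$ and the new pair $(a,b)$ satisfy \eqref{eq:exact}. Hence $|b-b_j|<4\epsilon_j$. Also $\mu_{q,a_j}\ge b_j-3\epsilon_j$, so the final trial passes by \eqref{eq:pass}. This contradicts the second alarm.

Thus every pair of consecutive alarms involves a faulty probe or spans a boundary between pieces. Each faulty probe and each boundary accounts for at most two pairs, so
\[
Z_j\le1+2(S_j-1)+2\sum_f\phi_f.
\]
Lemma~\ref{lem:fault} with $c_f=1$, together with $\sum_f\chi_f\le S_j-1$, gives the stated bound on $\E Z_j$.

\emph{Probes.} Every frame except the last has at least $\sqrt{U/(F_j+Z_j)}$ complete blocks. Therefore
\[
P_j\le1+\sqrt{U(F_j+Z_j)}\le2\sqrt{U(F_j+Z_j)}.
\]
Jensen's inequality gives the bound on $N_j\E P_j$.

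\emph{Slots with $d(t)=j-1$.} If $U<F_j$, then $D_j\le T\le\sqrt{TN_jF_j}$. So assume $U\ge F_j$. Call a block \emph{exposed} if it is clean, the pairs of all coarser layers are constant on it, and it contains a slot with $d(t)=j-1$. We claim that a probe in an exposed block has a fault or raises an alarm.

Suppose it does neither. The coarser layers are all valid in some slot of the block, so $u_j\le\mu_q^*+\eta_j$ throughout the block. All queries are regular by Lemma~\ref{lem:search}, so they satisfy \eqref{eq:guard}. The search thus outputs a pair satisfying \eqref{eq:exact}.

Since there is no alarm, $|b-b_j|\le4\epsilon_j$, and so $\mu_q^*<b_j+5\epsilon_j$. Then $u_j<b_j+6\epsilon_j$, so the final trial satisfies \eqref{eq:guard} too. It must pass, which gives $\mu_{q,a_j}\ge b_j-5\epsilon_j$. Layer $j$ is therefore valid throughout the block. This contradicts the existence of a slot with $d(t)=j-1$ and proves the claim.

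The pair $(a_j,b_j)$ is constant during a frame, so the exposed blocks of frame $f$ are determined by $\mathcal F_f$. Each is probed with probability $1/\ell_f$. Hence
\[
\E[\text{number of exposed blocks}]\le\E\sum_f\ell_f(\alpha_f+\phi_f).
\]
Since $F_j\ge1$ and $Z_j\le U$,
\[
\sum_f\ell_f\alpha_f\le\sum_{z=0}^{Z_j-1}\Big(1+\sqrt{U/(1+z)}\Big)\le3\sqrt{UZ_j}.
\]
Next apply Lemma~\ref{lem:fault} with $c_f=\ell_f$. Here $\ell_1\le2\sqrt{U/F_j}$. Also, $\E\sum_f\ell_f\chi_f$ is the number of complete blocks that are not clean, which is at most $\min\{U,S_j\}$. This gives
\[
\E\sum_f\ell_f\phi_f\le4\lambda^3\sqrt{UF_j}+\sqrt{US_j}+1.
\]
The exposed blocks therefore contain $\tO(N_j\sqrt{U(S_j+F_j)})$ slots in expectation.

Any other slot with $d(t)=j-1$ lies in a block that is not clean or in which a coarser pair changes. There are at most $H=S_j+\sum_{l<j}Z_l$ such blocks, including an incomplete last block. They contain at most $\min\{T,N_jH\}\le\sqrt{TN_jH}$ slots. Since $S_l\le S_j$ and $F_l\le F_j$, the alarm bound gives $\E H=\tO(S_j+F_j)$. Jensen's inequality completes the proof. \hfill$\blacksquare$

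\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Slots used by trials.} Suppose that a trial $(i,v,k)$ of layer $j$ transmits in slot $t$. Layer $l=\min\{d(t),j-1\}$ is valid. By \eqref{eq:valid}, \eqref{eq:guard} and $k\le j$,
\[
\mu^*_{h(t)}\le u_j(t)+12\epsilon_l\le v+32\epsilon_k+12\epsilon_{d(t)}.
\]
The regret in this slot is thus at most $12\epsilon_{d(t)}+32\epsilon_k+(v-\mu_{h(t),i})$.

The use of the slot and the triple $(i,v,k)$ are decided before $X(t)$ is seen. In expectation, we may therefore replace $\mu_{h(t),i}$ by $Y(t)$. All levels are below $2$, so the final deficit of a trial is at most $3n_k\epsilon_k+2\le4n_k\epsilon_k$. Apart from the terms $12\epsilon_{d(t)}$, a probe is then charged at most
\[
36\Big(8m_j\sum_{k\le j}n_k\epsilon_k+n_j\epsilon_j\Big)=\mathcal O(\epsilon_jN_j).
\]

\emph{Free slots.} By \eqref{eq:valid}, the best of the $J$ recommendations has regret at most $12\epsilon_{d(t)}$. This also holds trivially when $d(t)=0$. It remains to compare the selector with the best recommendation in each free slot.

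We use the following result \cite[Definition 1 and Theorem 1]{suk}. Consider $J$ arms with rewards in $[0,1]$, whose distributions in $T$ rounds are fixed in advance. An arm has significant regret on $[s_1,s_2]$, $s_1<s_2$, if its gaps to the best mean in these rounds sum to at least $\sqrt{J(s_2-s_1)}$. Let $\tau_0=1$. Let $\tau_{e+1}$ be the first round $\tau\le T$ by which every arm has had significant regret on a subinterval of $[\tau_e,\tau]$. If there is none, put $\tau_{e+1}=T+1$ and stop. Then the expected dynamic regret of META is at most
\begin{equation}\label{eq:meta}
C\log^3T\sum_e\sqrt{J(\tau_{e+1}-\tau_e)}.
\end{equation}

Condition on the runs of all layers. The selector then faces reward distributions fixed in advance. Extend them to $T$ rounds by repeating the last one, which can only increase its regret. The rounds split into at most $S'=S(\epsilon)+\sum_jZ_j$ intervals, in each of which some fixed arm has gap at most $2\epsilon$.

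Suppose that $[\tau_e,\tau_{e+1}]$ lies in one of these intervals. Then that arm has significant regret on some $[s_1,s_2]$ inside it, so $\sqrt{J(s_2-s_1)}\le4\epsilon(s_2-s_1)$. This implies $\sqrt{J(\tau_{e+1}-\tau_e)}\le4\epsilon(\tau_{e+1}-\tau_e)$. There are at most $S'$ other indices $e$. By Cauchy--Schwarz, the sum in \eqref{eq:meta} is at most $4\epsilon T+\sqrt{JS'T}$.

\emph{Summation.} We have $\sum_t\epsilon_{d(t)}\le1+2\sum_j\epsilon_jD_j$. Collecting the bounds gives
\[
\mathcal R_T=\tO\Big(\epsilon T+\sqrt{TS(\epsilon)}+\sum_{j=1}^J\E G_j\Big),\qquad
G_j=\epsilon_j(D_j+N_jP_j)+\sqrt{TZ_j}.
\]
If $\eta_j<\epsilon$, use $D_j\le T$ and $Z_j\le P_j\le T/N_j$ to get $G_j\le3\epsilon_jT\le3\lambda\epsilon T$.

If $\eta_j\ge\epsilon$, use Lemma~\ref{lem:layer} and $\epsilon_j^2N_j=12J\lambda^7W_j$ to get
\[
\E G_j=\tO\Big(\sqrt{T(W_jS_j+W_jF_j)}\Big).
\]
In this case $S_j\le S(\epsilon)$, $K_j\le R_\epsilon$ and $2^j\le1/\epsilon$. Hence $W_j\le\min\{W,R_\epsilon\}$ and $W_jF_j\le R_\epsilon Q_\epsilon$. Summing over $j$ proves \eqref{eq:main}. \hfill$\blacksquare$

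\section{Proof of Lemma \ref{lem:search}}\label{app:search}

We show by induction that, as long as there is no fault,
\[
v_k-3\epsilon_k\le\mu_q^*<v_k+\epsilon_k.
\]
This holds for $k=0$. If it holds for $k-1$, then $\mu_q^*<v_{k-1}+2\epsilon_k$, so the first query of stage $k$ is regular. If a regular query at level $v$ is negative and is not a miss, then $\mu_q^*<v$, so the next query is regular too. The eighth level is $v_{k-1}-3\epsilon_{k-1}\le\mu_q^*$, where a negative answer would be a miss.

Hence, unless the search is abandoned, some regular query is positive. Its regularity gives $\mu_q^*<v_k+\epsilon_k$. By \eqref{eq:pass}, the rate $a$ it returns has $\mu_{q,a}\ge v_k-3\epsilon_k$. This completes the induction, and $k=j$ gives \eqref{eq:exact}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:fault}}\label{app:fault}

This is the only part of the upper bound that uses the order on states.

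\emph{Step 1: few rates suffice near each level.} For $k\le j$ and a multiple $v$ of $\epsilon_k$, let
\[
\mathcal Q_{k,v}=\{q\in\mathcal Q:\ v-\epsilon_k\le\mu_q^*<v+\epsilon_k\}.
\]
Split $[v-\epsilon_k,v+\epsilon_k)$ into $2\lambda$ intervals of length $\eta_k$. Group the states of $\mathcal Q_{k,v}$ by the interval containing $\mu_q^*$. The $\preceq$-minimal states of a group are pairwise incomparable, so there are at most $W$ of them.

Let $A_{k,v}$ consist of one best rate in $\mathcal K_j$ for each minimal state of each group. Every state dominates a minimal state of its own group. By \eqref{eq:round},
\begin{equation}\label{eq:cover}
\max_{a\in A_{k,v}}\mu_{q,a}\ge\mu_q^*-2\eta_k\quad(q\in\mathcal Q_{k,v}),\qquad
|A_{k,v}|\le\min\{|\mathcal Q_{k,v}|,\,2\lambda W_j\}.
\end{equation}
For fixed $k$, each state belongs to two of the sets $\mathcal Q_{k,v}$, and at most $2^k+2\le2^{k+1}$ of these sets are nonempty. Thus
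\[
\sum_{k,v}|A_{k,v}|\le4\lambda J\min\{Q,W_j2^j\}.
\]

Put $m=m_j$ and $\gamma=\lambda^{-4}/(2K_j)$, so that $m\gamma=W_j/(2K_j)\le1/2$. Define the potential
\[
\Psi=\frac{200}{m\gamma}\sum_{k,v}\ \sum_{a\in A_{k,v}}\ln\frac1{p_{k,v}(a)}\ \ge0.
\]
Since $J\le\lambda/80$ and $\ln K_j\le\lambda/200$, its initial value is at most $1600\lambda JF_j\ln K_j\le\lambda^3F_j$.

We next bound the change $\Delta\Psi$ in one query $(k,v)$. Condition on the runs of the coarser layers and on the history of layer $j$ before the query. This determines whether the query is regular. It also determines whether the query will be abandoned, because its reserved slots are fixed. An abandoned query is not a miss and has $\Delta\Psi=0$, so \eqref{eq:any} and \eqref{eq:reg} below hold for it trivially.

In a query that is not abandoned, the $m$ trials are independent. Write $p=p_{k,v}$ and $A=A_{k,v}$, and let $\mathcal N$ be the event that the query is negative. By \eqref{eq:update},
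\begin{equation}\label{eq:dpsi}
\Delta\Psi\le\frac{200}{m\gamma}\,\ind(\mathcal N)\big(|A|\,p(\mathcal M)-|A\cap\mathcal M|\ln2\big).
\end{equation}
Let $x_s\le1/2$ be the probability that trial $s$ is a recall trial and passes. Let $y_{s,i}\le\gamma$ be the probability that trial $s$ marks $i$.

\emph{Step 2: no query raises the potential by much.} This step allows the channel to change arbitrarily during the query. Let $\psi_{s,i}$ be the probability that trial $s$ passes if it uses rate $i$. Then $x_s=\frac12\sum_ip(i)\psi_{s,i}$. Since $g(\hat\mu)>0$ implies passing, $y_{s,i}\le\gamma\psi_{s,i}$. Therefore
\[
\E[\ind(\mathcal N)p(\mathcal M)]
\le\sum_s\sum_ip(i)y_{s,i}\prod_{s'\ne s}(1-x_{s'})
\le2\gamma\sum_sx_s\prod_{s'\ne s}(1-x_{s'})\le2\gamma.
\]
The last sum is the probability that exactly one recall trial passes. By \eqref{eq:cover} and \eqref{eq:dpsi},
\begin{equation}\label{eq:any}
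\E\Delta\Psi\le400|A|/m\le800\lambda^{-3}.
\end{equation}

\emph{Step 3: regular queries pay for their misses.} Let the query be regular, with reference state $q$. Put
\[
g^*=\min\{1,e^{(\mu_q^*-v)/\eta_k}\},\qquad
\mathcal B=\{i\in\mathcal K_j:\mu_{q,i}\ge v-\tfrac32\epsilon_k\}.
\]
A miss requires $g^*=1$, so $\Pr(\text{miss})\le g^*\Pr(\mathcal N)$. From \eqref{eq:g}, \eqref{eq:acc} and \eqref{eq:pass},
\begin{equation}\label{eq:xy}
y_{s,i}\le\gamma\big(e^2g^*\ind(i\in\mathcal B)+\delta\big),\qquad x_s\ge p(\mathcal B)/4.
\end{equation}
Given $\mathcal N$, the trials remain independent. Trial $s$ then marks $i$ with probability $y_{s,i}/(1-x_s)\in[y_{s,i},2y_{s,i}]$. Hence
\begin{equation}\label{eq:loss}
\E[p(\mathcal M)\mid\mathcal N]\le2m\gamma\big(e^2g^*p(\mathcal B)+\delta\big).
\end{equation}
We also claim that
\begin{equation}\label{eq:gain}
\ln2\cdot\E\big[|A\cap\mathcal M|\ \big|\ \mathcal N\big]\ge\tfrac12m\gamma\big(e^{-4}g^*-2\delta\big).
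\end{equation}
If $\mu_q^*<v-\epsilon_k$, then $g^*\le\delta$ and the right side is negative.

Otherwise $q\in\mathcal Q_{k,v}$ by regularity. Take $a\in A$ as in \eqref{eq:cover}, so that $\mu_{q,a}\ge v-2\epsilon_k$. By \eqref{eq:acc}, an accurate trial of $a$ has $\hat\mu\ge\mu_q^*-4\eta_k$. Removing the indicator in \eqref{eq:g} changes $g$ by at most $\delta$. Thus $y_{s,a}\ge\gamma(e^{-4}g^*-2\delta)$. Since $\sum_sy_{s,a}\le1/2$,
\[
\Pr(a\in\mathcal M\mid\mathcal N)\ge1-e^{-\sum_sy_{s,a}}\ge\tfrac34\sum_sy_{s,a}.
\]
As $\frac34\ln2>\frac12$, this proves \eqref{eq:gain}.

Combining \eqref{eq:dpsi}, \eqref{eq:loss} and \eqref{eq:gain}, and using $|A|\le T$, we get
\[
\E\Delta\Psi\le200\Pr(\mathcal N)\Big[g^*\big(2e^2|A|\,p(\mathcal B)-\tfrac12e^{-4}\big)+3T\delta\Big].
\]
If $p(\mathcal B)\le4\lambda/m$, then $2e^2|A|p(\mathcal B)\le16e^2/\lambda^2<0.003$, while $\frac12e^{-4}>0.009$. The right side is then at most $-g^*\Pr(\mathcal N)+600T\delta$.

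If $p(\mathcal B)>4\lambda/m$, then \eqref{eq:xy} gives $\Pr(\text{miss})\le\Pr(\mathcal N)\le\delta$. The right side is then at most $3600T\delta$. In both cases,
\begin{equation}\label{eq:reg}
\E\Delta\Psi\le-\Pr(\text{miss})+T^{-10}.
\end{equation}

\emph{Step 4: summation.} Let $\Psi_f$ be the potential at the start of frame $f$, and let $\nu_f$ be the number of misses in that frame. By Lemma~\ref{lem:search}, the frame has at most $8J(\phi_f+\chi_f)$ queries that are not regular. Apply \eqref{eq:any} to these and \eqref{eq:reg} to the others. Since $8J\cdot800\lambda^{-3}\le1/2$,
\[
\E[\Psi_{f+1}-\Psi_f\mid\mathcal F_f]\le\E\big[-\nu_f+\tfrac12(\phi_f+\chi_f)\mid\mathcal F_f\big]+T^{-9}.
\]
Moreover, $\E[\phi_f\mid\mathcal F_f]\le\E[\nu_f\mid\mathcal F_f]+T\delta$. Rearranging gives
\[
\E[\phi_f\mid\mathcal F_f]\le\E[2(\Psi_f-\Psi_{f+1})+\chi_f\mid\mathcal F_f]+T^{-2}.
\]
Multiply by $c_f$, sum over $f\le T$ and take expectations. The weights are nonincreasing and $\Psi\ge0$, so
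\[
\sum_fc_f(\Psi_f-\Psi_{f+1})\le c_1\Psi_1\le c_1\lambda^3F_j.
\]
The lemma follows. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:restart}}\label{app:lower}

\emph{A family of states.} Let $\epsilon\in(0,1]$ and $x\in[1,R_\epsilon]$. Put $\kappa=\max\{2,\lceil x/2\rceil\}$ and $\Delta=\epsilon/128$. Then
\[
x/2\le\kappa\le2x,\qquad \kappa-1\le R/2,\qquad \Delta\le1/(64\kappa).
\]
Starting at index $R$ and moving down in steps of $\lfloor R/(2(\kappa-1))\rfloor$, choose candidate rates $\frac12\le\rho_1<\dots<\rho_\kappa=1$. Consecutive candidates differ by at least $1/(4\kappa)$.

For a level $v\in[\frac18,\frac14]$ and a label $a\in\{1,\dots,\kappa\}$, define the state $[v,a]$ as follows.
\begin{itemize}
\item Candidate $1$ has mean throughput $v+\Delta$.
\item If $a\ne1$, candidate $a$ has mean throughput $v+2\Delta$.
\item All other candidates have mean throughput $v$.
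\item Every other rate has the success probability of the next higher candidate.
\end{itemize}
All success probabilities lie in $[\frac18,\frac78]$. They are nonincreasing in the rate, because
\[
\rho_{c+1}/\rho_c\ge1+1/(4\kappa)\ge(v+2\Delta)/v.
\]
Furthermore, whenever the levels are in range,
\begin{equation}\label{eq:chain}
[v,1]\preceq[v,a]\preceq[v+2\Delta,1].
\end{equation}
A \emph{random label} equals $1$ with probability $1/2$ and is otherwise uniform on $\{2,\dots,\kappa\}$. The next lemma is the standard bandit testing argument; see \cite[Chapter 15]{ls}.

\begin{lemma}\label{lem:lb}
Let $B\le T$ be a positive integer with $\epsilon^2T\le2Bx$. Split time into $B$ segments of length $n=\lfloor T/B\rfloor$, prolonging the last one to slot $T$. Give each segment a fixed level and an independent random label. Then every strategy has average regret at least $2^{-10}\epsilon T$, even if it knows the segments and their levels. If the strategy uses only outcomes from the current segment, the same bound holds when all segments share one random label.
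\end{lemma}

\begin{IEEEproof}
Replacing a rate by the next higher candidate preserves the law of the feedback and does not lower the throughput. So assume that only candidates are used.

Consider the first $n$ slots of a segment. In both cases of the lemma, the strategy enters the segment with no information about its label. Let $\mathbb P_a$ be the law of these slots under label $a$, and let $T_c$ count the uses of candidate $c$.

The Bernoulli divergence is at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. Labels $1$ and $a\ne1$ differ only at candidate $a$, where the success probabilities differ by at most $4\Delta$. Therefore
\[
D_{\rm KL}(\mathbb P_1\|\mathbb P_a)\le147\Delta^2\E_1T_a.
\]
Also $n\Delta^2\le2x/2^{14}\le(\kappa-1)/2048$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_1$ and $\mathbb P_a$, averaged over $a\ne1$, is at most $\sqrt{147/4096}<1/2$.

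The regret in these slots is $\Delta(n-\E_1T_1)$ under label $1$. It is at least $\Delta\E_aT_1$ under label $a\ne1$. Its average is therefore at least $n\Delta/4$. Summing over segments and using $Bn\ge T/2$ gives $\Delta T/8=2^{-10}\epsilon T$.
\end{IEEEproof}

\emph{Upper bound in Theorem~\ref{thm:minimax}.} The numbers $\epsilon_{\rm tr}=\Lambda_{\rm tr}/T$ and $\epsilon_{\rm le}=\Lambda_{\rm le}/T$ lie in $(0,1]$. They solve, respectively,
\[
\epsilon^2T=M\min\{W,R_\epsilon\}\qquad\text{and}\qquad\epsilon^2T=R_\epsilon Q_\epsilon.
\]
Both right sides are nonincreasing in $\epsilon$. Apply Theorem~\ref{thm:main} with $\epsilon=\max\{\epsilon_{\rm tr},\epsilon_{\rm le}\}$ and $S(\epsilon)\le2M$.

\emph{Tracking lower bound.} Apply Lemma~\ref{lem:lb} with $\epsilon=\epsilon_{\rm tr}$, $x=\min\{W,R_\epsilon\}$, $B=M$, and all levels equal to $1/8$. The states come from a fixed table with $\kappa\le\max\{2,W\}\le Q$ rows. By \eqref{eq:chain}, its width is $\kappa-1\le W$. Some channel therefore has regret at least $2^{-10}\Lambda_{\rm tr}$.

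Here the strategy may know the table and all segment boundaries. Consecutive segments can carry the same label, so ``known change points'' in Theorem~\ref{thm:minimax} refers to this known schedule of slots at which the state is redrawn.

\emph{Learning lower bound.} Apply Lemma~\ref{lem:lb} with $\epsilon=\epsilon_{\rm le}$, $x=R_\epsilon$ and $B=\lfloor Q_\epsilon\rfloor\ge Q_\epsilon/2$. Give segment $s=0,\dots,B-1$ the level
\[
\tfrac18+2\Delta\lfloor s/W\rfloor\le\tfrac18+\tfrac1{64}.
\]
Every resulting channel has at most $B\le Q$ states and at most $B-1\le M$ changes. At most $W$ states share a level, and states at different levels are comparable by \eqref{eq:chain}. The width is therefore at most $W$, and some such channel has regret at least $2^{-10}\Lambda_{\rm le}$. Averaging the two lower bounds proves Theorem~\ref{thm:minimax}.

\emph{Proof of Theorem~\ref{thm:restart}.} Let $\epsilon$ solve $\epsilon^2T=MR_\epsilon$, so that $\epsilon T=\min\{\sqrt{RMT},M^{1/3}T^{2/3}\}$. Take $x=R_\epsilon$ and $B=M$. Use one shared label, and let the levels alternate between $\frac18$ and $\frac18+2\Delta$. There are at most two states, and they are comparable. Every segment boundary is a change point, so the second part of Lemma~\ref{lem:lb} applies. \hfill$\blacksquare$

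\section{Proofs of Corollaries \ref{cor:L} and \ref{cor:V}}\label{app:cor}

\emph{Corollary~\ref{cor:L}.} Put $\epsilon=\bar\epsilon$ and $x=\min\{W,R_\epsilon\}$. Then $\epsilon^2L=x$ and $\epsilon\ge L^{-1/2}$. Run CD-LS afresh every $L^2$ slots with $Q=L+1$. Each period has at most $L$ changes, and
\[
R_\epsilon Q_\epsilon\le\min\{W/\epsilon^2,\ (L+1)R_\epsilon\}\le(L+1)x.
\]
By Theorem~\ref{thm:main}, each of the at most $2T/L^2$ periods has regret $\mathcal O(\epsilon L^2\log^cL)$.

For the lower bound, apply Lemma~\ref{lem:lb} with a constant level and $B=\lfloor T/L\rfloor$. The segments have length at least $L$, and the width is at most $\kappa-1\le W$.

\emph{Corollary~\ref{cor:V}.} Let $\epsilon'=(V/T)^{1/3}$ and $\epsilon''=\min\{(R/T)^{1/3},T^{-1/4}\}$. For $\epsilon=\max\{\epsilon',\epsilon''\}$, we have $S(\epsilon)\le2V/\epsilon\le2\epsilon^2T$ and $R_\epsilon/\epsilon\le\epsilon^2T$. Theorem~\ref{thm:main} gives the upper bound.

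For the lower bound, apply Lemma~\ref{lem:lb} twice. First take $\epsilon=\epsilon'$, $x=1$, $B=\lceil\epsilon^2T\rceil$ and a constant level. The two states are comparable, and the variation is at most $2\Delta(B-1)\le V$.

Then take $\epsilon=\epsilon''$, $x=R_\epsilon$, $B=\lfloor1/\epsilon\rfloor$, and levels $\frac18+2\Delta s$ for $s=0,\dots,B-1$. The states form a chain, and the variation is at most $4\Delta B\le1\le V$. \hfill$\blacksquare$

\begin{thebibliography}{19}

\bibitem{combes}
R.~Combes, J.~Ok, A.~Proutiere, D.~Yun, and Y.~Yi, ``Optimal rate sampling in 802.11 systems: Theory, design, and implementation,'' \emph{IEEE Trans. Mobile Comput.}, vol.~18, no.~5, pp.~1145--1158, 2019.

\bibitem{gupta}
H.~Gupta, A.~Eryilmaz, and R.~Srikant, ``Link rate selection using constrained Thompson sampling,'' in \emph{Proc. IEEE INFOCOM}, 2019.

\bibitem{tang}
H.~Tang, X.~Hou, J.~Wang, and J.~Song, ``Joint link rate selection and channel state change detection in block-fading channels,'' arXiv:2108.09728, 2021.

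\bibitem{auer}
P.~Auer, P.~Gajane, and R.~Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{Proc. COLT}, 2019.

\bibitem{wei}
C.-Y. Wei and H.~Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Proc. COLT}, 2021.

\bibitem{suk}
J.~Suk and S.~Kpotufe, ``Tracking most significant arm switches in bandits,'' in \emph{Proc. COLT}, 2022, arXiv:2112.13838.

\bibitem{besbes}
O.~Besbes, Y.~Gur, and A.~Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' in \emph{Proc. NeurIPS}, 2014.

\bibitem{nguyen}
N.~Nguyen, S.~Gaucher, and C.~Vernade, ``Non-stationary Lipschitz bandits,'' arXiv:2505.18871, 2025.

\bibitem{seznec}
J.~Seznec, P.~M\'enard, A.~Lazaric, and M.~Valko, ``A single algorithm for both restless and rested rotting bandits,'' in \emph{Proc. AISTATS}, 2020.

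\bibitem{saxena}
V.~Saxena, H.~Tullberg, and J.~Jald\'en, ``Reinforcement learning for efficient and tuning-free link adaptation,'' arXiv:2010.08651, 2020.

\bibitem{hong}
J.~Hong \emph{et al.}, ``Non-stationary latent bandits,'' arXiv:2012.00386, 2020.

\bibitem{bousquet}
O.~Bousquet and M.~K. Warmuth, ``Tracking a small set of experts by mixing past posteriors,'' \emph{J. Mach. Learn. Res.}, vol.~3, pp.~363--396, 2002.

\bibitem{zheng}
K.~Zheng, H.~Luo, I.~Diakonikolas, and L.~Wang, ``Equipping experts/bandits with long-term memory,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{gafni}
T.~Gafni, G.~Iyengar, and A.~Zeevi, ``Data reuse in non-stationary learning,'' arXiv:2610.10340, 2026.

\bibitem{azizi}
M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade, and M.~Ghavamzadeh, ``Non-stationary bandits and meta-learning with a small set of optimal arms,'' arXiv:2202.13001, 2022.

\bibitem{clarkson}
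K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, no.~2, pp.~488--499, 1995.

\bibitem{bg}
H.~Br\"onnimann and M.~T. Goodrich, ``Almost optimal set covers in finite VC-dimension,'' \emph{Discrete Comput. Geom.}, vol.~14, pp.~463--479, 1995.

\bibitem{kl}
R.~Kleinberg and T.~Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc. IEEE FOCS}, 2003.

\bibitem{ls}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\end{thebibliography}
\end{document}
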